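\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pn}{\mathcal P_n}
\newcommand{\Mix}{\mathcal M}
\newcommand{\Inv}{\mathcal I}
\newcommand{\Ric}{\operatorname{Ric}}

\begin{document}

\title{Conjugate Updating in Riemannian Geometries:\\ A Resistance Law and Its Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the Riemannian geometries in which Gaussian conjugacy survives. In a Euclidean network of Gaussian links, the posterior at a vertex is Gaussian, and its variance is the effective resistance from that vertex to the data. On a manifold we replace Gaussians by heat kernels and ask that the posterior be a positive mixture of heat kernels at exactly that time. Among complete manifolds with bounded heat kernels, this holds for every network if and only if the manifold is $\delta$-homogeneous: any point can be carried to any other by an isometry that moves no point farther. The class contains all spheres, Grassmannians and bi-invariant compact groups, and its only member on the open probability simplex is, up to isometry, the Aitchison geometry. For hierarchical models the simplex admits more: the Wright-Fisher kernels obey the law on all trees if and only if every Dirichlet parameter is at least $1/2$, so that the Fisher-Rao geometry is the critical case. As consequences we obtain finite-sample bounds for all estimators and a spin-wave bound for non-abelian models on arbitrary finite graphs.
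\end{abstract}

\section{Introduction}

In this paper we ask in which geometries Bayesian updating is closed. The model case is the Gaussian kernel $K_t$ of variance $t$ on Euclidean space, for which, as functions of the unknown $q$,
\begin{equation}\label{eq:gauss}
K_s(x,q)\,K_t(y,q)\ \propto\ K_r(z,q),\qquad \frac1r=\frac1s+\frac1t,
\end{equation}
with $z$ the precision-weighted mean of $x$ and $y$. Variances thus add along a chain and combine harmonically across independent sources, as resistances do. In a general network of Gaussian links, the posterior variance of an unknown is its effective resistance to the data.

Outside the Gaussian case, conjugacy is classically a property of exponential families \cite{DY}. Navas \cite{Navas} studies it on the probability simplex, for the loss-based updating of \cite{BHW}, alongside three geometric principles of estimation. For the dually flat principle he finds that the conjugate kernels are closed under updating. For the projectively flat one they are closed in a \emph{randomized} sense: the posterior is an exact positive mixture of kernels with the summed precision. His third principle is built on the Levi-Civita connection, and no closure property is given for it. This is the case we take up, with heat kernels in the role of Gaussians, as in the theory of diffusion means \cite{EHHS}.

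Several earlier results come close. On the circle, the exact decoupling of the Villain model into a Gaussian spin wave and vortices \cite{FS,GS} gives the statement we are after; it depends on the group being abelian. Hall \cite{Hall} obtains multiplication theorems for the range of the heat operator by analytic continuation, with preimages of arbitrary sign. On the simplex, Wright-Fisher signals observed through counts have filters that are mixtures of Dirichlet laws \cite{CG,PR}, and Wright-Fisher bridges have similar expansions \cite{GJS}. The components there are not transition kernels at a prescribed time.

Our main contribution is a classification (Theorem~\ref{thm:main}). Among complete manifolds with bounded heat kernels, every marginal posterior of every network is a positive mixture of heat kernels at the effective resistance if and only if the manifold is $\delta$-homogeneous in the sense of Berestovskii and Plaut \cite{BP,BN}. The law is exact at every noise level, and it singles out a class that was defined by purely metric means. Our second contribution concerns the simplex. On trees, the Wright-Fisher kernels obey the law exactly when all their parameters are at least $1/2$, the value that gives Fisher-Rao Brownian motion (Theorem~\ref{thm:wf}). We also show that the exponentiated squared Fisher-Rao distance is not closed, so the passage to heat kernels is needed.

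Section~\ref{sec:structures} introduces the kernels, the networks and the class of manifolds. Section~\ref{sec:updating} states the results and proves the lemma on which closure rests. Section~\ref{sec:applications} gives applications and an outlook. The remaining proofs are in the appendices, each cited next to its statement.

\section{Diffusion structures and networks}\label{sec:structures}

\subsection{Heat kernels and their mixtures}

Let $M$ be a complete connected Riemannian manifold of dimension $m$, without boundary, with distance $d$ and Laplacian $\Delta$. We write $K_t$ for the kernel of $P_t=e^{t\Delta/2}$ with respect to volume. It is tied to the squared-distance loss by Varadhan's formula, $-2t\log K_t(x,y)\to d(x,y)^2$ as $t\to0$, uniformly on compact sets \cite[Ch.~5]{Hsu}. We say that $M$ has \emph{bounded heat kernels} if $\sup K_t<\infty$ for every $t>0$. This is automatic when $M$ is compact, homogeneous, or of bounded geometry.

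The conjugate family at time $t$ is the cone of mixtures
\[
\Mix_t=\Big\{P_t\mu:=\int K_t(z,\cdot)\,\mu(dz)\ :\ \mu\text{ a finite positive measure}\Big\}.
\]
The cones shrink as $t$ grows. Membership in $\Mix_t$ says that a posterior is the law of a Brownian motion run for time $t$ from a random anchor.

\subsection{The kernels of the simplex}

Let $\Pn=\{x\in\R^n: x_i>0,\ \sum_i x_i=1\}$ with $n\ge2$. The Aitchison metric makes $\Pn$ isometric to $\R^{n-1}$, and its heat kernels are logistic-normal. The Fisher-Rao metric $\sum_i dx_i^2/x_i$ makes it an orthant of the sphere of radius $2$. Its Laplacian is the case $\alpha=(\frac12,\dots,\frac12)$ of the Wright-Fisher operator
\begin{equation}\label{eq:wf}
\Delta_\alpha=\sum_{i,j}x_i(\delta_{ij}-x_j)\partial_i\partial_j+\sum_i(\alpha_i-|\alpha|x_i)\partial_i,
\qquad \alpha_i>0,\quad |\alpha|=\sum_i\alpha_i .
\end{equation}
This operator is symmetric for the Dirichlet law $\pi_\alpha$ and has a basis of polynomial eigenfunctions, with eigenvalue $-j(j-1+|\alpha|)$ in degree $j$. The kernel of $e^{t\Delta_\alpha/2}$ with respect to $\pi_\alpha$ is symmetric, positive and continuous on the closed simplex \cite{Griffiths}. We use the notation $K_t$, $P_t$, $\Mix_t$ here too, with $\pi_\alpha$ in place of volume and anchors in the closed simplex.

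\subsection{Networks}

A \emph{network} is a finite connected graph $(V,E)$, with multiple edges allowed and no loops, together with resistances $r_e>0$ and a nonempty set $O\subsetneq V$ of observed vertices. Given data $x_O\in M^O$, the unnormalized marginal posterior at $v\notin O$ is
\begin{equation}\label{eq:Z}
Z_v(q)=\int\prod_{e=\{u,w\}\in E}K_{r_e}(x_u,x_w)\prod_{u\notin O\cup\{v\}}dx_u,\qquad x_v=q .
\end{equation}
With bounded kernels it is bounded and integrable, as one sees by keeping the factors of a spanning forest and bounding the others. A star describes independent observations of $q$ under the reference prior. Trees describe hierarchical and state-space models, and graphs with cycles describe spatial ones. Let $R_v$ be the effective resistance between $v$ and $O$, the vertices of $O$ being wired together.

\begin{definition}[Resistance law]
The \emph{resistance law} holds on a network if $Z_v\in\Mix_{R_v}$ for all data and all $v\notin O$.
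\end{definition}

In Euclidean space it holds with a deterministic anchor. On the star with two leaves it is the randomized form of \eqref{eq:gauss},
\begin{equation}\label{eq:two}
K_s(x,\cdot)\,K_t(y,\cdot)\in\Mix_{st/(s+t)} .
\end{equation}

\subsection{$\delta$-homogeneous manifolds}

A manifold is \emph{$\delta$-homogeneous} if for all $x,y$ there is an isometry that takes $x$ to $y$ and moves no point by more than $d(x,y)$. We use three facts from Berestovskii and Nikonorov \cite[Ex.~2, Cor.~1, Thms.~4 and~9]{BN}. First, these manifolds are exactly the products $\R^j\times M_0$ with $M_0$ compact and $\delta$-homogeneous, where either factor may be a point. Second, a compact manifold is $\delta$-homogeneous if and only if
\begin{equation}\label{eq:killing}
\text{every unit tangent vector extends to a Killing field }X\text{ with }\sup_M|X|=1 .
\end{equation}
Third, the class contains all normal homogeneous spaces, hence all compact symmetric spaces and all compact groups with bi-invariant metrics. The same paper shows that it also contains metrics on $\mathbb{CP}^3$ that are not normal.

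\section{General updating principles}\label{sec:updating}

\subsection{Updating with the squared distance}

The first candidate for a conjugate kernel is the Gibbs kernel $e^{-a\,d^2}$ of the Levi-Civita-Fr\'echet loss. In the Aitchison geometry it is a multiple of the heat kernel. In the Fisher-Rao geometry it is not closed, even in the randomized sense (Appendix~\ref{app:gibbs}).

\begin{proposition}[Failure of Gibbs updating]\label{prop:gibbs}
Let $d$ be the Fisher-Rao distance on $\Pn$, $n\ge3$, and let $x\ne y$. For all sufficiently small $a>0$ there is no finite positive measure $\mu$ on the closed simplex such that
\[
e^{-a\,d(x,q)^2-a\,d(y,q)^2}=\int e^{-2a\,d(z,q)^2}\mu(dz)\qquad\text{for all }q\in\Pn .
\]
\end{proposition}

\subsection{Updating on arbitrary networks}

\begin{theorem}[Classification]\label{thm:main}
For a complete connected Riemannian manifold $M$ with bounded heat kernels, the following are equivalent.
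\begin{enumerate}
\item[(i)] The resistance law holds on every network.
\item[(ii)] For every network, all data and every $v\notin O$, one has $Z_v\in\Mix_\rho$, where $1/\rho$ is the sum of $1/r_e$ over the edges joining $O$ to $V\setminus O$.
\item[(iii)] $M$ is $\delta$-homogeneous.
\end{enumerate}
\end{theorem}

Condition (ii) asks only that no posterior be more precise than all the data together. It follows from (i), because wiring the unobserved vertices together gives $R_v\ge\rho$. The theorem says that this weak requirement already forces the sharp one. It also shows that the law is not a curvature condition: the flat torus obeys it and the flat Klein bottle does not.

To exhibit the anchor we must run the heat equation backward without losing positivity. We use the usual minimum principle in the following form.

\begin{lemma}[Minimum principle]\label{lem:min}
Let $L$ be a linear operator on a space of continuous functions, each of which lies in a finite-dimensional $L$-invariant subspace. Let $\Omega$ be a compact subset of their domain. If $LF(z)\ge0$ whenever $z$ minimizes $F$ over $\Omega$, then $\min_\Omega e^{L}F\ge\min_\Omega F$ for every $F$.
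\end{lemma}

\begin{proof}
Let $\varepsilon>0$. If $e^{\tau L}F+\varepsilon\tau$ attained its minimum over $[0,1]\times\Omega$ at some $\tau>0$, its $\tau$-derivative there would be both nonpositive and at least $\varepsilon$. So the minimum is attained at $\tau=0$, and we let $\varepsilon\to0$.
\end{proof}

For compact $M$ with isometry group $G$, let $\Inv_k$ be the cone of nonnegative continuous functions $F(x_0,\dots,x_k)$ that are invariant under the diagonal action of $G$. A superscript $(i)$ means that an operator acts on $x_i$. The next lemma says that, on this cone, heating $k$ of the variables pays for cooling the remaining one.

\begin{lemma}[Exchange of heat]\label{lem:exchange}
Let $M$ be compact and $\delta$-homogeneous, let $s_1,\dots,s_k>0$, and put $1/r=\sum_i1/s_i$. For every $F\in\Inv_k$ there is $F'\in\Inv_k$ with
\[
P^{(1)}_{s_1}\cdots P^{(k)}_{s_k}F=P^{(0)}_rF' .
\]
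\end{lemma}

\begin{proof}
Let $\mathcal A$ be the space of invariant functions that are finite sums of products of eigenfunctions. Such sums are dense in $C(M^{k+1})$ and averaging over $G$ preserves them, so $\mathcal A$ is dense among the invariant continuous functions. On $\mathcal A$ define $L$ by
\[
2L=\sum_{i=1}^ks_i\Delta^{(i)}-r\Delta^{(0)} .
\]
Suppose $F\in\mathcal A$ is minimal at $z=(x_0,\dots,x_k)$. Its Hessian at $z$ is positive semidefinite, so it is a sum of squares $\eta\otimes\eta$ of covectors $\eta=(\eta_0,\dots,\eta_k)$ that vanish on its kernel. The orbit of $z$ consists of minima, so its tangent space lies in that kernel. Hence, for each $\eta$,
\[
\sum_{i=0}^k\eta_i\big(X(x_i)\big)=0\qquad\text{for every Killing field }X .
\]
By \eqref{eq:killing} we may choose $X$ with $\eta_0(X(x_0))=|\eta_0|$ and $|X|\le1$. This gives $|\eta_0|\le\sum_{i\ge1}|\eta_i|$, and then $r|\eta_0|^2\le\sum_{i\ge1}s_i|\eta_i|^2$ by Cauchy-Schwarz. Summing over the covectors $\eta$ yields $LF(z)\ge0$.

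By Lemma~\ref{lem:min}, $e^L$ preserves nonnegativity and contracts the uniform norm. It therefore extends to all invariant continuous functions, and so does the identity $P^{(1)}_{s_1}\cdots P^{(k)}_{s_k}=P^{(0)}_re^L$. Take $F'=e^LF$.
\end{proof}

To obtain (i) from (iii), we cut the network along the level sets of the voltage and apply the lemma to each layer (Appendix~\ref{app:suff}). The converse has to produce Killing fields from the law. Network integrals turn out to span a dense set of invariant functions, which lets (ii) impose a triangle inequality on the frequencies of eigenfunctions. Its high-frequency limit is \eqref{eq:killing} (Appendix~\ref{app:nec}).

A closed manifold of positive dimension is not contractible, so on the simplex the factor $M_0$ must be a point.

\begin{corollary}[Characterization of the Aitchison geometry]\label{cor:aitchison}
A complete metric on $\Pn$ with bounded heat kernels obeys the resistance law on every network if and only if it is isometric to the Aitchison metric.
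\end{corollary}

\subsection{Updating on trees: the Fisher-Rao threshold}

If only hierarchical models are required, curved geometries of the simplex become available (Appendix~\ref{app:wf}).

\begin{theorem}[Wright-Fisher kernels]\label{thm:wf}
For the kernels of \eqref{eq:wf}, the following are equivalent.
\begin{enumerate}
\item[(i)] The resistance law holds on every network whose graph is a tree.
\item[(ii)] Relation \eqref{eq:two} holds for all $x,y$ and all $s,t>0$.
\item[(iii)] $\alpha_i\ge\frac12$ for every $i$.
\end{enumerate}
For no $\alpha$ does the law hold on every network.
\end{theorem}

When all the $2\alpha_i$ are integers, the diffusion is a projection of spherical Brownian motion, and (ii) follows from Theorem~\ref{thm:main}. For the other parameters we continue in the dimension, a device familiar from product formulas for Jacobi polynomials, where the same critical value occurs \cite{Gasper}. Positivity survives the continuation because only $2\times2$ Gram matrices are involved.

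\subsection{Synthesis}

The Levi-Civita principle thus has a conjugacy of its own, whose extent depends on the metric. The Aitchison geometry is closed on all networks, with a deterministic anchor. The Fisher-Rao geometry is closed on all trees, with a random anchor, and lowering any one of its Dirichlet parameters destroys this. The square-root geometry of \cite{Navas} on three categories is not closed even for two observations, because \eqref{eq:two} forces nonnegative Ricci curvature (Appendix~\ref{app:ricci}).

\section{Applications: information as resistance}\label{sec:applications}

\subsection{A bound for all estimators}

Let all the variables of a network have joint density proportional to the product in \eqref{eq:Z}, and regard $q=x_v$ as the parameter and $x_O$ as the data.

\begin{corollary}[One observation dominates the network]\label{cor:blackwell}
Consider a network on a compact $\delta$-homogeneous manifold, or a Wright-Fisher tree with all $\alpha_i\ge\frac12$. There is a Markov kernel $Q$, independent of $q$, that turns one draw from $K_{R_v}(q,\cdot)$ into a draw of $x_O$ given $q$.
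\end{corollary}

\begin{proof}
Write $Z_v(q;x)=P_{R_v}\mu_x(q)$, where $x$ denotes the data. Testing against eigenfunctions shows that $\mu_x$ is unique and weakly continuous in $x$. The number $c=\int Z_v(q;x)\,dx$ does not depend on $q$, by homogeneity in the first case and by integrating out leaves in the second. So the $z$-marginal $\nu$ of $c^{-1}\mu_x(dz)\,dx$ satisfies $P_{R_v}\nu=1$, which makes it the reference measure. Disintegrating this measure as $dz\,Q(z,dx)$ gives
\[
c^{-1}Z_v(q;x)\,dx=\int K_{R_v}(q,z)\,Q(z,dx)\,dz .\qedhere
\]
\end{proof}

For any loss, then, no estimator based on the network improves on the best one based on this single draw. For example, let $q$ have the Jeffreys prior and take $N$ independent observations from the Fisher-Rao kernel $K_t(q,\cdot)$, so that $R_v=t/N$. Given the single draw $z$, the posterior mean is $\bar q+e^{-nR_v/4}(z-\bar q)$, with $\bar q$ the barycenter. Hence every estimator, in particular those of all three principles in \cite{Navas}, satisfies
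\[
\E\,\|\hat q-q\|_2^2\ \ge\ \frac{2(n-1)}{n(n+2)}\Big(1-e^{-nt/(2N)}\Big)\qquad\text{for all }N\text{ and }t .
\]

\subsection{Correlations on arbitrary graphs}

On a compact manifold, if $\Delta\varphi=-\omega^2\varphi$, the resistance law gives
\begin{equation}\label{eq:corr}
\big|\E[\varphi(x_v)\mid x_O]\big|\le e^{-\omega^2R_v/2}\,\|\varphi\|_\infty .
\end{equation}
Appendix~\ref{app:compact} uses nothing more than this inequality, so its validity on all networks also characterizes the compact $\delta$-homogeneous manifolds.

Take the unit sphere $S^m$, $O=\{u\}$ and $\varphi=\langle x_u,\cdot\rangle$. For the $O(m+1)$ model with heat-kernel interaction on any finite connected graph, we obtain
\[
|\E\langle x_u,x_v\rangle|\le e^{-mR_{uv}/2},
\]
where $R_{uv}$ is the effective resistance between the two vertices; equality holds on trees. For $m=1$ this is the spin-wave bound for the Villain model. For larger $m$ it counts all $m$ transverse directions, whereas the complex rotation of McBryan and Spencer \cite{MS} uses one. It is not meant to compete with the exponential decay now known for the Heisenberg model on the planar lattice \cite{DHY}. Its content is that it holds on every graph and at every temperature, with no error term.

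\subsection{Outlook}

We have not classified the manifolds that obey the law on trees only. That class is strictly larger than the $\delta$-homogeneous one, because averaging \eqref{eq:two} over a finite group of isometries passes it to quotients such as the Klein bottle. We also do not know whether the boundedness assumption in Theorem~\ref{thm:main} can be dropped for noncompact manifolds.

\appendix

\section{Sufficiency of $\delta$-homogeneity}\label{app:suff}

We prove that (iii) implies (i) in Theorem~\ref{thm:main}. On a Riemannian product both $K_t$ and $Z_v$ factor. On $\R^j$, the function $Z_v$ is a Gaussian whose variance is the diagonal value at $v$ of the Green function of the network killed on $O$, that is, $R_v$. We may therefore assume that $M$ is compact.

Let $h$ be the voltage of the unit current from $v$ to $O$, so that $h=0$ on $O$, $h(v)=R:=R_v$, and $0\le h\le R$. Let $R=h_0>\dots>h_J=0$ be its values. Subdividing an edge into edges of the same total resistance changes neither $R$ nor, by the semigroup property, $Z_v$. After subdividing at these levels, every edge either lies within one set $V_j=\{h=h_j\}$ or belongs to the set $E_j$ of edges with endpoints $e^+\in V_{j-1}$ and $e^-\in V_j$. The total current through $E_j$ is one, so
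\begin{equation}\label{eq:layer}
\sum_{e\in E_j}\frac1{r_e}=\frac1{h_{j-1}-h_j}.
\end{equation}

Let $Y_j$ be the product of the factors of all edges within $V_0\cup\dots\cup V_j$, integrated over the variables of $(V_0\cup\dots\cup V_{j-1})\setminus\{v\}$. It is a function of $q=x_v$, which we count as variable $0$, and of the variables of $V_j\setminus\{v\}$. Fix $0<\varepsilon<1$. We claim that
\begin{equation}\label{eq:induction}
Y_j=P^{(0)}_{(1-\varepsilon)(R-h_j)}F_j
\end{equation}
with $F_j$ continuous, nonnegative and invariant.

For $j=0$ take $F_0=Y_0$. Given $F_{j-1}$, put
\[
\widetilde F\big(q,(y_e)_{e\in E_j}\big)=\int F_{j-1}(q,x)\prod_{e\in E_j}K_{\varepsilon r_e}(x_{e^+},y_e)\prod_{u\in V_{j-1}\setminus\{v\}}dx_u .
\]
This function lies in $\Inv_{|E_j|}$. Lemma~\ref{lem:exchange} and \eqref{eq:layer} give $F'\in\Inv_{|E_j|}$ with
\[
\prod_{e\in E_j}P^{(e)}_{(1-\varepsilon)r_e}\,\widetilde F=P^{(0)}_{(1-\varepsilon)(h_{j-1}-h_j)}F' .
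\]
The left side is the integral defining $\widetilde F$ with $K_{r_e}$ in place of $K_{\varepsilon r_e}$. Define $F_j$ by substituting $y_e=x_{e^-}$ in $F'$ and multiplying by the factors of the edges within $V_j$. For $j\ge2$ none of the new factors involves $q$, so all these operations commute with the operator $P^{(0)}$ already present in \eqref{eq:induction}. For $j=1$ that operator is the identity. This proves the claim.

Now insert the data in $Y_J$ and integrate over $V_J\setminus O$. We obtain $Z_v=P_{(1-\varepsilon)R}f_\varepsilon$ with $f_\varepsilon\ge0$ and $\int f_\varepsilon=\int Z_v$. Along a sequence $\varepsilon\to0$, the measures $f_\varepsilon\,dz$ converge weakly to some $\mu$, while $K_{(1-\varepsilon)R}\to K_R$ uniformly. Hence $Z_v=P_R\mu$. \qed

\section{Necessity of $\delta$-homogeneity}\label{app:nec}

We prove that (ii) implies (iii) in Theorem~\ref{thm:main}, and we assume (ii) throughout.

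\subsection{Ricci curvature}\label{app:ricci}

Fix $o\in M$ and a unit-speed geodesic $\gamma$ with $\gamma(0)=o$. For small $\varepsilon$ put $x=\gamma(\varepsilon)$ and $y=\gamma(-\varepsilon)$. By (ii) for the star with two leaves, $u=K_\tau(x,\cdot)K_\tau(y,\cdot)$ is the value at time $\tau/4$ of a positive solution of $\partial_tu=\Delta u$. The local Li-Yau inequality \cite[Thm.~1.2]{LY} gives, near $o$ and for $1<\beta\le2$,
\[
|\nabla\log u|^2-\beta\,\frac{\Delta u}u\le\frac{2m\beta^2}\tau+\frac C{\beta-1},
\]
where $C$ depends only on the metric near $o$. With $f_\tau=\tau\log u$ and $\beta=1+b\tau$, for fixed $b>0$, this reads
\[
-\beta\,\Delta f_\tau\le b\,|\nabla f_\tau|^2+2m\beta^2+C/b .
\]
By Varadhan's formula, $f_\tau$ converges uniformly near $o$ to $f=-\frac12(d(x,\cdot)^2+d(y,\cdot)^2)$, which is smooth there and has $\nabla f(o)=0$. So $f_\tau-f-d(o,\cdot)^4$ has local maxima at points tending to $o$. At these points $\nabla f_\tau\to0$ and $\limsup\Delta f_\tau\le\Delta f(o)$. Letting $\tau\to0$ and then $b\to\infty$ gives $-\Delta f(o)\le2m$. Since
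\[
-\Delta f(o)=2m-\tfrac23\,\varepsilon^2\Ric(\dot\gamma(0),\dot\gamma(0))+O(\varepsilon^3),
\]
we conclude that $\Ric\ge0$. In particular $P_t1=1$.

The same argument covers the square-root geometry. By \cite{Navas} it is the positive orthant of a closed manifold on which the sign changes $\sigma$ act by isometries, so its reflecting kernel is $\sum_\sigma K_t(\sigma x,\cdot)$. Mixtures of these kernels solve the heat equation, and the limit $f$ is unchanged near an interior point. For $n=3$ the curvature is $-1/4$ at the edge midpoints \cite{Navas}, hence negative at nearby interior points, and \eqref{eq:two} fails.

\subsection{Network integrals determine configurations}

Let $H$ be a finite connected loopless multigraph with resistances and with distinct vertices labelled $0,\dots,k$. Write $A_H(x_0,\dots,x_k)$ for the product of its edge factors, integrated over the unlabelled vertices. This function is positive, bounded and invariant under isometries. The next lemma adapts the reconstruction theorem of Gromov and Vershik \cite[Ch.~$3\frac12$]{Gromov}; Lov\'asz and Szegedy \cite{LS} prove its counterpart for graphons.

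\begin{lemma}\label{lem:recon}
If $A_H(x_0,\dots,x_k)=A_H(y_0,\dots,y_k)$ for all $H$, then some isometry of $M$ takes every $x_i$ to $y_i$.
\end{lemma}

\begin{proof}
Put $X_i=x_i$ for $i\le k$, and draw $X_{k+1},X_{k+2},\dots$ independently from $K_1(x_0,\cdot)$. Define $(Y_i)$ in the same way from the $y_i$. Consider the array $K_t(X_i,X_j)$, indexed by $i<j$ and rational $t>0$. Any mixed moment of its entries, multiplied by $\prod_{i=1}^kK_1(x_0,x_i)$, has the form $A_H(x_0,\dots,x_k)$, and so does this multiplier. The arrays of $X$ and $Y$ therefore have the same moments. Each entry is bounded, so they have the same law.

Couple the two sequences so that the arrays coincide. Almost surely both sequences are dense, and $d(X_i,X_j)=d(Y_i,Y_j)$ for all $i,j$ by Varadhan's formula. By completeness, $X_i\mapsto Y_i$ extends to an isometry of $M$.
\end{proof}

\subsection{Reduction to the compact case}

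Let $H$ have a single label, and fix $q_0\in M$. Join the labelled vertex $v$ to one new observed vertex, with resistance $\tau$ and datum $q_0$. By (ii),
\[
A_H\,K_\tau(q_0,\cdot)=P_\tau\mu,\qquad \mu(M)\le\sup A_H .
\]
In particular $A_H$ is smooth. Since $\Ric\ge0$, the Li-Yau estimates \cite{LY} give, for all $z$ and $\tau$,
\[
|\nabla K_\tau(z,\cdot)|(q_0)\le\frac C{\sqrt\tau\,\operatorname{vol}B(q_0,\sqrt\tau)},\qquad
K_\tau(q_0,q_0)\ge\frac c{\operatorname{vol}B(q_0,\sqrt\tau)} .
\]
Differentiating the identity at $q_0$ yields $|\nabla A_H(q_0)|\le 2Cc^{-1}\tau^{-1/2}\sup A_H$. Letting $\tau\to\infty$, we see that $A_H$ is constant. By Lemma~\ref{lem:recon}, $M$ is homogeneous.

A homogeneous manifold with $\Ric\ge0$ is a product $\R^j\times M_0$ with $M_0$ compact \cite{ChG}. Property (ii) passes to $M_0$ on integrating out the Euclidean variable. It remains to prove \eqref{eq:killing} when $M$ is compact.

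\subsection{The compact case}\label{app:compact}

Let $G$ be the isometry group of $M$, with Haar measure $dg$ and Lie algebra $\mathfrak g$, the space of Killing fields.

\begin{lemma}[Triangle inequality for frequencies]\label{lem:freq}
Let $k\ge1$ and $\Delta\varphi_i=-\omega_i^2\varphi_i$, with $\omega_i\ge0$, for $0\le i\le k$. If $\omega_0>\omega_1+\dots+\omega_k$, then
\[
\Phi(x_0,\dots,x_k):=\int_G\prod_{i=0}^k\varphi_i(gx_i)\,dg
\]
vanishes identically.
\end{lemma}

\begin{proof}
We may take the $\varphi_i$ real. Choose $\varepsilon>0$ with $\sum_{i\ge1}(\omega_i+\varepsilon)<\omega_0$, and put $s_i=1/(\omega_i+\varepsilon)$ and $1/r=\sum_{i\ge1}1/s_i$. Then
\[
\sum_{i\ge1}s_i\omega_i^2<\omega_0<r\omega_0^2 .
\]
Take any $H$ with labels $0,\dots,k$, and let $v$ be the vertex labelled $0$. For each $i\ge1$, join label $i$ to a new observed vertex, with resistance $\tau s_i$ and datum $y_i$. By (ii),
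\[
\Big|\int Z_v(q;y)\,\varphi_0(q)\,dq\Big|\le e^{-\tau r\omega_0^2/2}\,\|\varphi_0\|_\infty\int Z_v(q;y)\,dq .
\]
Integrating the expression inside the absolute value against $\prod_{i\ge1}\varphi_i(y_i)$ gives
\[
e^{-\tau\sum_{i\ge1}s_i\omega_i^2/2}\,\big|\langle A_H,\varphi_0\otimes\dots\otimes\varphi_k\rangle\big|
\le e^{-\tau r\omega_0^2/2}\prod_{i=0}^k\|\varphi_i\|_\infty\int A_H .
\]
Letting $\tau\to\infty$ shows that the inner product is zero. As $A_H$ is invariant, $\langle A_H,\Phi\rangle=0$.

The functions $A_H$ are continuous and positive, and gluing two graphs along their labels shows that they are closed under multiplication. By Lemma~\ref{lem:recon} they separate the points of $M^{k+1}/G$. By the Stone-Weierstrass theorem their span is dense among the invariant continuous functions, so $\Phi=0$.
\end{proof}

Suppose now that \eqref{eq:killing} fails at a point $x_0$, and give $\mathfrak g$ the norm $\|X\|=\sup_M|X|$. The compact convex set $\{X(x_0):\|X\|\le1\}$ misses some unit vector. By separation there is a covector $\xi_0$ at $x_0$ such that the functional $X\mapsto\xi_0(X(x_0))$ has norm strictly less than $|\xi_0|$. The unit ball of $\mathfrak g^*$ is the convex hull of the compact set of functionals $X\mapsto\xi(X(x))$ with $x\in M$ and $|\xi|\le1$. So there are covectors $\xi_1,\dots,\xi_k$ at points $x_1,\dots,x_k$ with
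\begin{equation}\label{eq:momenta}
\sum_{i=0}^k\xi_i\big(X(x_i)\big)=0\quad\text{for all }X\in\mathfrak g,\qquad \sum_{i=1}^k|\xi_i|<|\xi_0| .
\end{equation}
An isometry that fixes $x_0$ and the exponentials of a short basis of $T_{x_0}M$ is the identity. After adding these points, with zero covectors, we may assume that only the identity fixes all the $x_i$.

In normal coordinates $w$ at $x_i$, with a smooth cutoff $\chi$ equal to $1$ near $0$, define the wave packets
\[
u_i=\chi\,e^{\nu\psi_i},\qquad \psi_i(w)=\sqrt{-1}\,\xi_i(w)-\tfrac12|w|^2 .
\]
We evaluate $I_\nu=\int_G\prod_{i=0}^k u_i(gx_i)\,dg$ in two ways as $\nu\to\infty$.

First we use Laplace's method. The orbit map $g\mapsto(gx_i)_i$ is an embedding, so $\sum_id(gx_i,x_i)^2$ is bounded below by a positive multiple of the squared distance from $g$ to the identity. Substitute $g=\exp(X/\sqrt\nu)$ near the identity. The linear term of the phase vanishes by \eqref{eq:momenta}, and dominated convergence gives
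\begin{equation}\label{eq:laplace}
\nu^{\dim G/2}I_\nu\longrightarrow c\int_{\mathfrak g}\exp\Big(\sqrt{-1}\,Q(X)-\tfrac12\sum_i|X(x_i)|^2\Big)dX\ \ne\ 0 .
\end{equation}
Here $c>0$ and $Q$ is a real quadratic form. The integral is nonzero because it is a Gaussian integral whose exponent has negative definite real part.

Second we localize in frequency. The operator $D_i=\nu^{-2}\Delta+|\xi_i|^2$ acts by
\[
e^{-\nu\psi_i}D_i(a\,e^{\nu\psi_i})=\big(\langle d\psi_i,d\psi_i\rangle+|\xi_i|^2\big)a+\nu^{-1}\big(2\langle d\psi_i,da\rangle+a\,\Delta\psi_i\big)+\nu^{-2}\Delta a ,
\]
where the metric is extended complex-bilinearly. The first coefficient is $O(|w|)$. If a power of $w$ has weight one and $\nu^{-1}$ has weight two, each application of $D_i$ raises the weight of the amplitude by at least one. Since $|w|^le^{-\nu|w|^2/2}=O(\nu^{-l/2})$, it follows that $\|D_i^ju_i\|_\infty=O(\nu^{-j/2})$ for every $j$.

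Fix $\varepsilon>0$ with $(k+1)\varepsilon<|\xi_0|-\sum_{i\ge1}|\xi_i|$. Let $u_i'$ be the spectral part of $u_i$ with frequencies $\omega$ such that $\big|\omega-\nu|\xi_i|\big|>\varepsilon\nu$. On this range $\big|\omega^2/\nu^2-|\xi_i|^2\big|\ge c'(1+\omega^2/\nu^2)$, so
\[
\|(1-\nu^{-2}\Delta)^ju_i'\|_2=O(\nu^{-j/2})\qquad\text{for every }j .
\]
By the Sobolev inequality, $\|u_i'\|_\infty$ decays faster than any power of $\nu$. The functions $u_i-u_i'$ are finite sums of eigenfunctions, and by the choice of $\varepsilon$ their frequencies satisfy $\omega_0>\omega_1+\dots+\omega_k$. By Lemma~\ref{lem:freq}, their product contributes zero to $I_\nu$. Thus $I_\nu$ decays faster than any power of $\nu$, contradicting \eqref{eq:laplace}. This proves \eqref{eq:killing} and completes the proof of Theorem~\ref{thm:main}. \qed

\section{Proofs for the Wright-Fisher kernels}\label{app:wf}

In Theorem~\ref{thm:wf}, (ii) is a special case of (i). We show that (iii) implies (i), then that (ii) implies (iii), and finally that cycles break the law.

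\subsection{Continuation in the dimension}

We work with polynomials in the entries of $n$ symmetric matrices
\[
S_i=\begin{pmatrix}x_i&z_i\\ z_i&y_i\end{pmatrix},\qquad S=\sum_iS_i ,
\]
and we put $k_i=2\alpha_i$ and $\kappa=\sum_ik_i$. When the $k_i$ are positive integers, take $\xi^1,\xi^2\in\R^\kappa=\bigoplus_i\R^{k_i}$ and let $S_i$ be the Gram matrix of their $i$-th blocks. Let $J^A_{pq}=\xi^A_p\,\partial/\partial\xi^A_q-\xi^A_q\,\partial/\partial\xi^A_p$ be the infinitesimal rotations of $\xi^A$. For real $e_1,e_2$, set
\[
D^{e_1,e_2}=\sum_{p<q}\big(e_1J^1_{pq}+e_2J^2_{pq}\big)^2 .
\]
Abbreviate this operator to $D$, and define $\Gamma$ by $D(FF')=F\,DF'+F'DF+2\Gamma(F,F')$. Directly,
\[
D\xi^A_p=-(\kappa-1)e_A^2\,\xi^A_p,\qquad
\Gamma(\xi^A_p,\xi^B_q)=e_Ae_B\big(\delta_{pq}S^{AB}-\xi^B_p\xi^A_q\big).
\]
With $\Lambda=\operatorname{diag}(e_1,e_2)$, it follows that
\begin{align}
DS_i&=2\Lambda(k_iS-S_i)\Lambda-(\kappa-1)(\Lambda^2S_i+S_i\Lambda^2),\label{eq:drift}\\
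\Gamma(S_i^{AB},S_j^{A'B'})&=\sum e_Ae_{A'}\big(\delta_{ij}S^{AA'}S_i^{BB'}-S_i^{BA'}S_j^{AB'}\big).\label{eq:gamma}
\end{align}
The last sum has four terms, obtained by exchanging $A$ with $B$ and $A'$ with $B'$.

Through the chain rule, these two formulas define for every \emph{real} $k$ a second-order operator $D_k^{e_1,e_2}$ on polynomials in the $S_i$. It does not raise the degree. Only its first-order part depends on $k$, and this dependence is affine.

Let $\iota F$ be the function on the simplex obtained from $F$ by setting $x_i=y_i=z_i$. For $1/r=1/s+1/t$ we have
\begin{equation}\label{eq:ids}
sD_k^{1,0}+tD_k^{0,1}=rD_k^{1,1}+\frac{D_k^{s,-t}}{s+t},\qquad
[D_k^{1,1},D_k^{s,-t}]=0,\qquad
\iota D_k^{1,1}=4\Delta_\alpha\iota .
\end{equation}
To see this, first let the $k_i$ be integers, each at least $2$, so that the image of the Gram map has interior. The first identity follows by expanding the squares. The second follows from the first, because the Casimir operators $D^{1,0}$ and $D^{0,1}$ commute with all rotations. For the third, simultaneous rotations preserve the diagonal $\xi^1=\xi^2$ and act on it as rotations of a single vector. By \eqref{eq:drift} and \eqref{eq:gamma}, the Casimir operator of a single unit vector acts on functions of $x$ as $4\Delta_\alpha$. Applied to a fixed polynomial, each identity is polynomial in $k$, so \eqref{eq:ids} holds for all real $k$.

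On a product $f(x)g(y)$ of polynomials, $D_k^{1,0}$ acts only on $f$ and $D_k^{0,1}$ only on $g$, each as $4\Delta_\alpha$ after restriction to the simplex. With $L=D_k^{s,-t}/(8(s+t))$, the identities \eqref{eq:ids} therefore give
\begin{equation}\label{eq:product}
P_sf\cdot P_tg=P_r\big(\iota\,e^L(f\otimes g)\big).
\end{equation}

\subsection{Positivity at and above the threshold}

Assume that all $k_i\ge1$, and consider the compact set
\[
\Omega=\Big\{(S_i):\ S_i\succeq0,\ \sum_ix_i=\sum_iy_i=1\Big\}.
\]
Suppose a polynomial $F$ attains its minimum over $\Omega$ at $(S_i)$. Put $k_i^0=2$ if $S_i$ is invertible, and $k_i^0=1$ otherwise. Then $(S_i)$ comes from a pair of unit vectors in $\bigoplus_i\R^{k_i^0}$. In that model $D_{k^0}$ is a sum of squares of vector fields tangent to the product of the two unit spheres, so $D_{k^0}F\ge0$ at the minimum.

By \eqref{eq:drift}, $D_k=D_{k^0}+\sum_i(k_i-k_i^0)W_i$, where $W_i$ is the vector field given by
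\[
W_iS_j=2\delta_{ij}\Lambda S\Lambda-\Lambda^2S_j-S_j\Lambda^2 .
\]
This is the velocity at $\varepsilon=0$ of the curve
\[
S_j(\varepsilon)=(I+2\varepsilon\Lambda^2)^{-1/2}\big(S_j+2\varepsilon\delta_{ij}\Lambda S\Lambda\big)(I+2\varepsilon\Lambda^2)^{-1/2}.
\]
The curve lies in $\Omega$ for $\varepsilon\ge0$, and also for small $\varepsilon<0$ if $S_i$ is invertible. So $W_iF=0$ at the minimum when $k_i^0=2$. When $k_i^0=1$, both $W_iF$ and $k_i-k_i^0$ are nonnegative. In all cases $D_kF\ge0$ at the minimum.

By Lemma~\ref{lem:min}, the polynomial $\iota\,e^L(f\otimes g)$ in \eqref{eq:product} is nonnegative on the simplex whenever $f$ and $g$ are. Any two finite positive measures $\mu,\mu'$ are weak limits of measures $f\pi_\alpha$ and $g\pi_\alpha$ with nonnegative polynomial densities. Along such sequences the left side of \eqref{eq:product} converges uniformly to $P_s\mu\cdot P_t\mu'$. The measures $\iota\,e^L(f\otimes g)\,\pi_\alpha$ then have bounded mass, and passing to a weak limit gives
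\begin{equation}\label{eq:parallel}
\Mix_s\cdot\Mix_t\subset\Mix_{st/(s+t)} .
\end{equation}

Now root a tree at $v$ and integrate toward the root. A branch with no observation contributes a constant. An edge $e$ that leads to an observed vertex contributes, together with everything beyond it, an element of $\Mix_{r_e}$. Passing through a further edge $e$ maps $\Mix_t$ into $\Mix_{t+r_e}$, and branches that meet combine by \eqref{eq:parallel}. These are the series and parallel rules that compute $R_v$, which proves (i).

\subsection{Failure below the threshold}

Assume (ii), and put $k=2\alpha_1$. On functions of the first coordinate, $\Delta_\alpha$ acts as $\mathcal L=x(1-x)\partial^2+(\alpha_1-|\alpha|x)\partial$. For a polynomial $F\ge0$ on $\R^2$, define
\[
T_\tau F=e^{-2\tau\mathcal L}\,\iota\,e^{4\tau(\mathcal L_x+\mathcal L_y)}F,\qquad \iota F(x)=F(x,x).
\]
Write $K_{8\tau}(x,\cdot)K_{8\tau}(y,\cdot)=P_{4\tau}\mu_{x,y}$. Since $\Delta_\alpha$ is symmetric, every polynomial $f\ge0$ on the simplex satisfies
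\[
\int f\;T_\tau F\,d\pi_\alpha=\iint F(x_1,y_1)\Big(\int f\,d\mu_{x,y}\Big)\pi_\alpha(dx)\,\pi_\alpha(dy)\ \ge\ 0 .
\]
Hence $T_\tau F\ge0$ on $[0,1]$. In the rescaled variable $x/\tau$, the operator $\tau\mathcal L$ converges on polynomials of bounded degree, as $\tau\to0$, to $\mathcal L_0=x\partial^2+\frac k2\partial$. It follows that
\[
T_0F:=e^{-2\mathcal L_0}\,\iota\,e^{4(\mathcal L_{0,x}+\mathcal L_{0,y})}F\ \ge\ 0\quad\text{on }[0,\infty)
\]
for every polynomial $F\ge0$.

We compute $T_0$ first for positive integers $k$. Then $4\mathcal L_0$ is the Laplacian of $\R^k$ acting on functions of the squared norm. If $B$ and $B'$ are independent standard normal vectors, then $B'+B$ and $B'-B$ are independent with variance $2$, and therefore
\[
T_0F(|\zeta|^2)=\E\,F\big(|\zeta+B|^2,|\zeta-B|^2\big).
\]
Choose
\[
F(x,y)=\Big(\frac{x+y}2-\frac{(x-y)^2}{16}-k\Big)^2 .
\]
For $|\zeta|=1$ the bracket equals $|B|^2-\langle\zeta,B\rangle^2-(k-1)$, a centered $\chi^2_{k-1}$ variable. Thus $T_0F(1)=2(k-1)$. Since $\mathcal L_0$ lowers degrees, $T_0F(1)$ is a polynomial in $k$, so this formula holds for all real $k$. Positivity forces $k\ge1$. The same argument applies to every coordinate, which proves (iii).

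\subsection{Failure on cycles}

Join $v$ to one observed vertex with resistance $\tau$, and to one further unobserved vertex by two parallel edges of resistance $t/2$. Then $R_v=\tau$ and $Z_v(q)=K_\tau(x,q)K_t(q,q)$. If the law held, then for each nonconstant eigenfunction $\varphi$, with eigenvalue $-\omega^2$, integrating over the datum $x$ would give
\[
\Big|\int K_t(q,q)\,\varphi(q)\,\pi_\alpha(dq)\Big|\le e^{-\tau\omega^2/2}\,\|\varphi\|_\infty\int K_t(q,q)\,\pi_\alpha(dq).
\]
Letting $\tau\to\infty$, we would find that $K_t(q,q)$ is constant in $q$ for every $t$. But as $t\to\infty$, the function $e^{|\alpha|t/2}(K_t(q,q)-1)$ tends to the sum of the squares of an orthonormal basis of the degree-one eigenfunctions, which is not constant. This completes the proof of Theorem~\ref{thm:wf}. \qed

\section{Proof for the squared-distance kernel}\label{app:gibbs}

We prove Proposition~\ref{prop:gibbs}. Taking square roots identifies the closed simplex with the unit vectors of the closed positive orthant, and then $d(z,q)^2=4A(\langle z,q\rangle)$ with $A=\arccos^2$. We absorb the factor $4$ into $a$. Suppose that the identity holds, with measures $\mu_a$, along a sequence $a\to0$. Evaluation at one point shows that their masses tend to one, so a subsequence converges weakly to a probability measure. Let $\bar z\in\R^n$ be its mean.

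The function $A$ is holomorphic on $\operatorname{Re}w>0$, and there $-A(w)=(\log2w+O(|w|^{-2}))^2$ for large $w$. Take a unit vector $v$ in the open orthant and a unit vector $u\perp v$, and put $q=v\cos\theta+u\sin\theta$. Since $\langle z,v\rangle\ge\min_jv_j>0$, the identity continues analytically from small real $\theta$ to $\theta=iT$ for every $T>0$. With $\zeta=v+iu$ we have, uniformly in $z$,
\[
-A(\langle z,q\rangle)=\big(T+\log\langle z,\zeta\rangle+O(e^{-2T})\big)^2 .
\]
Choose $T=1/(4a)$, cancel $e^{2aT^2}$ on both sides, and let $a\to0$. After squaring, the limit reads
\[
\langle x,\zeta\rangle\langle y,\zeta\rangle=\langle\bar z,\zeta\rangle^2 .
\]
For the symmetric matrix $B=\frac12(xy^\top+yx^\top)-\bar z\bar z^\top$, the imaginary part of this equation is $u^\top Bv=0$. So every $v$ in the open orthant is an eigenvector of $B$, and $B$ is a multiple of the identity. The multiple is negative, because
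\[
(x-y)^\top B(x-y)\le-(1-\langle x,y\rangle)^2<0 .
\]
But for $n\ge3$ there is a nonzero $w$ orthogonal to both $x-y$ and $\bar z$, and it satisfies $w^\top Bw=\langle x,w\rangle^2\ge0$. This is a contradiction. \qed

\end{document}
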